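# Sharp Error Bounds for the Full Run of Laplace Variational Inference in Bayesian Envelope Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Envelope models reduce the response of a multivariate regression to a low-dimensional material part. Kim, Lee and Park (2026) fitted the Bayesian response envelope model by coordinate-ascent Laplace variational inference (CALVI). They proved that one Laplace update is asymptotically equivalent to one exact update, in fixed dimension and under assumed localization and curvature conditions. We compare the two complete runs, let the dimensions grow, and derive localization and curvature from minimality of the envelope. Consider $r$ responses, envelope dimension $u$, $d=u(r-u)$ and true envelope coordinate $A_\star$. From a warm start, the joint variational distributions of the two algorithms stay within total variation distance of order $r\|A_\star\|_F/\sqrt n+r\sqrt d/n$ at all iterations. A matching lower bound holds if $\|A_\star\|\le 3/2$ or $u/r$ is small. We also bound, from both sides, the distance to the exact posterior of the envelope. After one rotation of the responses, both errors are $O(r\sqrt d/n)$. This is $O(1/n)$ in fixed dimension, and it vanishes whenever $d=o(n)$ if $u\asymp r-u$.

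**Keywords:** Envelope models, Variational inference, Laplace approximation, Growing dimension

## 1 Introduction

The envelope model of Cook et al. (2010) separates a multivariate response into a part that depends on the predictors and an uncorrelated part that does not. Discarding the second part can greatly reduce the variance of the estimated coefficients. Bayesian versions were developed by Khare et al. (2017) and Chakraborty and Su (2024), who sample the posterior by Markov chain Monte Carlo.

Kim et al. (2026) proposed a much faster variational method. They reparameterize the model so that every block except the envelope coordinate $A$ has a closed-form update in coordinate-ascent variational inference (CAVI). For $A$ they use the Laplace step of Wang and Blei (2013). Their Theorems 1 and 2 show that, with the other factors held fixed, the total variation (TV) distance between this step and the exact update tends to zero. The dimension is fixed, and localization and curvature of the objective are assumed (their Assumption 6). The behavior of the full iteration is left open, as is a remedy for the underestimated variances seen in their simulations.

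A single Laplace approximation in dimension $d$ is now well understood. Its TV error is $O(d/\sqrt n)$ up to model-dependent factors (Kasprzak et al., 2025; Katsevich, 2025), and $d$ can be replaced by an effective dimension (Katsevich and Spokoiny, 2025). Katsevich (2023) found the leading term, with a remainder of order $d^2/n$, and showed that $d^2\ll n$ is necessary in general. Non-Gaussian corrections do better (Katsevich and Katsevich, 2026; Peiretti and Kasprzak, 2026).

Less is known about Laplace steps inside an iteration. For a point process model in fixed dimension, Choi and Jeong (2026) proved a one-step result that is uniform over the other factors. It applies at each iteration, but compares two updates with the same input. Convergence of exact CAVI has been studied by Bhattacharya et al. (2023), Caprio et al. (2026) and Pati (2026). To our knowledge, the outputs of CALVI and CAVI have not been compared.

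We make three contributions.

1. We bound the TV distance between the two runs, jointly in all blocks and uniformly in the iteration. The bound is explicit in $n$, $r$ and $u$, needs no localization or curvature assumption, and has a matching lower bound.
2. We quantify the distance from the CALVI limit to the exact posterior of $A$. In fixed dimension it vanishes if and only if $A_\star=0$.
3. We show that a rotation of the responses makes both errors $O(r\sqrt d/n)$, while the factor for $A$ stays Gaussian.

Sections 2 and 3 review the model and the two algorithms. Section 4 states the main results, Section 5 treats the rotated algorithm, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Review of the Bayesian response envelope model

Let $1\le u<r$, $m=r-u$, $k=\min(u,m)$ and $d=um$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Let $K$ and $L$ consist of the first $u$ and the last $m$ columns of $I_r$. Following Cook et al. (2016), for $A\in\mathbb R^{m\times u}$ put
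$$C_A=K+LA,\quad D_A=L-KA^\top,\quad J=I_u+A^\top A,\quad J_0=I_m+AA^\top,$$
and
$$\Gamma(A)=C_AJ^{-1/2},\qquad \Gamma_0(A)=D_AJ_0^{-1/2},\qquad g(A)=\tfrac12\log\det J .$$
For fixed predictors $X_1,\dots,X_n\in\mathbb R^p$, the model is
$$Y_i=\mu+\Gamma\eta X_i+\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}\mathcal N_r(0,\ \Gamma\Omega\Gamma^\top+\Gamma_0\Omega_0\Gamma_0^\top).\tag{1}$$
We use the priors of Kim et al. (2026). The prior on $\mu$ is flat, and
$$\Omega\sim\mathcal{IW}(\psi_1I,\nu_1),\quad \Omega_0\sim\mathcal{IW}(\psi_0I,\nu_0),\quad \eta\mid A,\Omega\sim\mathcal{MN}(\Gamma^\top B_0,\Omega,M^{-1}),\quad A\sim\pi=\mathcal{MN}(A_0,U_A,V_A).$$

Their parameters are $\tilde\mu=\mu+\Gamma\eta\bar X$, $\tilde\eta=J^{1/2}\eta$, $\tilde\Omega=J^{1/2}\Omega J^{1/2}$ and $\tilde\Omega_0=J_0^{1/2}\Omega_0J_0^{1/2}$. Let $\mathbb X_c$ and $\mathbb Y_c$ be the centered data matrices, let $S_X=\mathbb X_c^\top\mathbb X_c/n$, and define
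$$T=\tfrac1n(\mathbb Y_c^\top\mathbb X_c+B_0M)(S_X+M/n)^{-1/2},\qquad S=\tfrac1n(\mathbb Y_c^\top\mathbb Y_c+\psi_0I),$$
$$R=\tfrac1n(\mathbb Y_c^\top\mathbb Y_c+\psi_1I+B_0MB_0^\top)-TT^\top .$$
Put $v=\tilde\mu-\bar Y$ and $\zeta=\tilde\eta(S_X+M/n)^{1/2}$. These affine changes act within blocks, so they affect neither the algorithms nor TV distances. With $n_1=n+\nu_1+p$, $n_0=n+\nu_0$ and $\kappa=2n+\nu_1+\nu_0$, completing the square gives the log posterior, up to a constant, as
$$\begin{aligned}&\kappa g(A)+\log\pi(A)-\tfrac{n_1+u+1}2\log\det\tilde\Omega-\tfrac{n_0+m+1}2\log\det\tilde\Omega_0-\tfrac n2\operatorname{tr}\tilde\Omega_0^{-1}D_A^\top(S+vv^\top)D_A\\&\quad-\tfrac n2\operatorname{tr}\tilde\Omega^{-1}\big[C_A^\top(R+vv^\top)C_A+(\zeta-C_A^\top T)(\zeta-C_A^\top T)^\top\big].\end{aligned}\tag{2}$$

## 3 Review of CAVI and CALVI for the envelope model

A sweep updates the factors of $A,\zeta,\tilde\Omega,\tilde\Omega_0,v$ in this order, as in Algorithm 1 of Kim et al. (2026). We record the moments entering a sweep in a *state* $s=(a,\Xi_1,\Xi_0,V)$. Here $\mathbb E\zeta=C_a^\top T$, $\mathbb Ev=0$, $\operatorname{Cov}v=V$, and
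$$\mathbb E\tilde\Omega^{-1}=W_1:=\tfrac{n_1}n(C_a^\top RC_a+\Xi_1)^{-1},\qquad \mathbb E\tilde\Omega_0^{-1}=W_0:=\tfrac{n_0}n(D_a^\top SD_a+\Xi_0)^{-1}.\tag{3}$$
Starting *at $a_0$* means starting from the plug-in state $(a_0,0,0,0)$.

**The nonconjugate block.** By (2), the exact update of $A$ is $P_s\propto e^{-nF_s}$, where
$$\begin{aligned}F_s(A)={}&-\tfrac\kappa ng(A)-\tfrac1n\log\pi(A)+\tfrac12\operatorname{tr}W_0D_A^\top(S+V)D_A\\&+\tfrac12\operatorname{tr}W_1\big[C_A^\top(R+V)C_A+(A-a)^\top L^\top TT^\top L(A-a)\big].\end{aligned}\tag{4}$$
The Laplace update is $G_s=\mathcal N(\hat A_s,(n\mathcal H_s)^{-1})$, where $\hat A_s$ is the global minimizer of $F_s$ and $\mathcal H_s=\nabla^2F_s(\hat A_s)$.

**The conjugate blocks.** Let $Q=P_s$ for CAVI and $Q=G_s$ for CALVI. Put $a^+=\mathbb E_QA$ and $\bar A=A-a^+$. The rest of the new state $s^+$ is
$$\begin{aligned}\Xi_1^+&=C_{a^+}^\top VC_{a^+}+\mathbb E_Q[\bar A^\top L^\top(R+V+TT^\top)L\bar A]+\tfrac pnW_1^{-1},\\ \Xi_0^+&=D_{a^+}^\top VD_{a^+}+\mathbb E_Q[\bar AK^\top(S+V)K\bar A^\top],\\ V^+&=\tfrac1n\big(\mathbb E_Q[C_AW_1^+C_A^\top+D_AW_0^+D_A^\top]\big)^{-1}.\end{aligned}\tag{5}$$
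The new factors are $\zeta\sim\mathcal{MN}(C_{a^+}^\top T,(nW_1)^{-1},I_p)$, $v\sim\mathcal N(0,V^+)$, and Wishart laws for $\tilde\Omega^{-1},\tilde\Omega_0^{-1}$ with means $W_1^+,W_0^+$ and $n_1,n_0$ degrees of freedom.

We write $\Psi^{VI}$ and $\Psi^L$ for the two maps $s\mapsto s^+$. The joint variational distributions of all blocks after $t$ sweeps are $q_t^{VI}$ and $q_t^L$.

## 4 Theoretical justification of the full CALVI run

We first give a general result on the propagation of Laplace errors and then verify its conditions for the envelope model. Put
$$\varepsilon(b)=\frac{rb}{\sqrt n}+\frac{r\sqrt d}{n}.$$
Let $\mathcal W$ be the quadratic Wasserstein distance for $\|\cdot\|_F$. Let $h$ be the $L^2$ distance between square roots of densities, so that $d_{TV}\le h\le\sqrt{\mathrm{KL}}$.

**Accumulated error in a general variational setting.** Consider any model with a nonconjugate block $A\in\mathbb R^{m\times u}$ and exact update $P_s\propto e^{-nF_s}$. A vector block is the case $u=1$. The states range over a metric space $(\mathcal D,\varrho)$. The following conditions are imposed for all $s,s'\in\mathcal D$, with a constant $\Lambda\ge2$.

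**Assumption 1.** $F_s$ is $C^2$, and $F_s(\hat A_s+\Delta)-F_s(\hat A_s)\ge\Lambda^{-1}\|\Delta\|_F^2$ for all $\Delta$. For $\|\Delta\|_F\le\Lambda^{-1}$, the spectrum of $\nabla^2F_s(\hat A_s+\Delta)$ lies in $[\Lambda^{-1},\Lambda]$.

**Assumption 2.** For some $b_s\ge0$ and all $\Delta$, the remainder $\mathcal R_s(\Delta)=\nabla F_s(\hat A_s+\Delta)-\mathcal H_s\Delta$ satisfies
$$\|\mathcal R_s(\Delta)\|_F\le\Lambda\|\Delta\|\min\{\|\Delta\|_F,\ (b_s+\|\Delta\|_F)\|\Delta\|\}.$$

For a vector block with bounded third derivatives, Assumption 2 holds with $b_s=1$. For a matrix block, the spectral norms in it are what improve the dependence on dimension.

**Assumption 3.** Both $\Psi^L$ and $\Psi^{VI}$ map $\mathcal D$ into itself, and:

(a) $\varrho(\Psi^Ls,\Psi^Ls')\le\rho\,\varrho(s,s')$ for some $\rho\in[1/2,1)$;

(b) $\varrho(\Psi^Ls,\Psi^{VI}s)\le\Lambda\mathcal W(G_s,P_s)$ and $h(G_s,G_{s'})\le\Lambda\sqrt n\,\varrho(s,s')$;

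(c) the conjugate factors produced by any two sweeps $s\mapsto s^+$ and $s'\mapsto s'^+$ are within TV distance $\Lambda\sqrt n\{\varrho(s,s')+\varrho(s^+,s'^+)\}$.

Assumption 3 is a stability condition. It has no counterpart in a one-step analysis.

**Theorem 1.** *Under Assumptions 1–3 there are $c,C>0$, depending only on $\Lambda$, with the following property. Let $d\le cn$, start both algorithms at $s_0\in\mathcal D$, and let $s_j$ be the CAVI states. Then for all $t\ge1$,*
$$d_{TV}(q_t^L,q_t^{VI})\le C\sum_{j=0}^{t-1}\rho^{\,t-1-j}\varepsilon(b_{s_j}).$$

**Verification for the Bayesian response envelope model.** Let the data follow (1) with parameters $A_\star,\eta_\star,\Omega_\star,\Omega_{0\star}$. All dimensions and parameters may depend on $n$.

**Assumption 4.** The spectra of $\Omega_\star,\Omega_{0\star},S_X,U_A,V_A$ lie in $[\Lambda^{-1},\Lambda]$. The numbers $\|A_\star\|,\|\eta_\star\|,\|A_0\|,\|B_0\|,\|M\|,\psi_1,\psi_0$ are at most $\Lambda$, and $p,\nu_1,\nu_0\le\Lambda r$.

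**Assumption 5.** For every real $\lambda$, $\ (\Omega_\star-\lambda I)^2+\eta_\star S_X\eta_\star^\top\succeq\Lambda^{-1}I$.

Assumption 5 is a quantitative form of the controllability test of Hautus (1969). For a fixed model, it holds for some $\Lambda$ exactly when no eigenvector of $\Omega_\star$ is orthogonal to the columns of $\eta_\star$. This says that no smaller reducing subspace of the error covariance contains the regression coefficients, which is the definition of the envelope. Thus, for a fixed model and a nondegenerate design, Assumptions 4 and 5 only require that $u$ be the true envelope dimension.

**Theorem 2.** *Suppose that Assumptions 4 and 5 hold, fix $\alpha\in(0,1)$, and put*
$$\varepsilon_n=\frac{r\|A_\star\|_F}{\sqrt n}+\frac{r\sqrt d}{n}.$$
*There are $c,c_0,C>0$ and $\rho<1$, depending only on $(\Lambda,\alpha)$, such that if $d\le cn$, the following holds on an event of probability at least $1-\alpha^r$. Start both algorithms at any $a_0$ with $\delta_0:=\|a_0-A_\star\|_F\le c_0$.*

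*(a) At every iteration, $F_s$ has a unique global minimizer and $\mathcal H_s\succeq C^{-1}I$. The runs converge to limits $q_\infty^L$ and $q_\infty^{VI}$ that do not depend on $a_0$. After $t$ sweeps, each run is within TV distance $Cn\rho^t$ of its limit.*

*(b) For all $1\le t\le\infty$,*
$$d_{TV}(q_t^L,q_t^{VI})\le C\big(\varepsilon_n+\rho^t\,r\delta_0/\sqrt n\big).$$
*The envelope maximum likelihood estimator (MLE) is an admissible start, and from it*
$$\sup_{1\le t\le\infty}d_{TV}(q_t^L,q_t^{VI})\le C\varepsilon_n .$$

*(c) If $\|A_\star\|\le3/2$ or $k\le cr$, then $d_{TV}(q_\infty^L,q_\infty^{VI})\ge c\min(1,\varepsilon_n)$.*

In the setting of (c), the outputs of the two algorithms therefore merge if and only if $\varepsilon_n\to0$. Some restriction in (c) is needed. If $r=2$ and $A_\star=\sqrt3$, then $g'''(A_\star)=0$. Assumption 2 then holds with $b_s=|\hat A_s-A_\star|$, and the proof of (b) gives the smaller error $O(1/n)$ at the limit.

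**Comparison with the exact posterior.** Theorem 2 concerns the error of the Laplace step. The next result also includes the error of the mean-field factorization.

**Theorem 3.** *In the setting of Theorem 2, let $q^L_{\infty,A}$ be the factor of $A$ in $q_\infty^L$, and let $\Pi$ be the marginal posterior of $A$. Put $\omega_n=\sqrt r\,\|A_\star^\top A_\star\|_F$. On the same event,*
$$c\min(1,\omega_n)-C\varepsilon_n\ \le\ d_{TV}(q^L_{\infty,A},\Pi)\ \le\ C(\omega_n+\varepsilon_n).$$
*If $A_0=0$, the same holds when $\Pi$ is computed with the uniform prior on subspaces in place of $\pi$.*

In a fixed model with $A_\star\ne0$, the error does not vanish. The proof shows that the limiting variational precision exceeds the posterior precision by a nonzero positive semidefinite operator. This agrees with the narrow marginals reported by Kim et al. (2026).

## 5 CALVI in a recentered chart

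The matrix $A_\star$ only describes the position of the envelope relative to the coordinate axes, and the axes can be chosen. Let $O$ be an orthogonal matrix whose first $u$ columns span the MLE of the envelope. *Recentered* CALVI and CAVI replace $Y_i$ by $O^\top Y_i$ and $B_0$ by $O^\top B_0$, set $A_0=0$, and start at $a_0=0$. The update formulas are unchanged.

The rotation makes $A$ nearly orthogonal to the other parameters in the sense of Cox and Reid (1987). Coordinates centered at an estimate are also common for Laplace approximations on manifolds; see, for example, Shihab et al. (2026). Our contribution is the following guarantee.

**Corollary 4.** *Suppose that Assumptions 4 and 5 hold, without the bound on $\|A_\star\|$, and that $d\le cn$. With probability at least $1-\alpha^r$, the recentered runs satisfy*
$$c\min\Big(1,\frac{r\sqrt d}n\Big)\le d_{TV}(q_\infty^L,q_\infty^{VI})\le\sup_{1\le t\le\infty}d_{TV}(q_t^L,q_t^{VI})\le C\,\frac{r\sqrt d}n .$$
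*Moreover, the law of $O\operatorname{span}(C_A)$ under $q_\infty^L$ is within TV distance $Cr\sqrt d/n$ of the exact posterior law of the envelope under the uniform prior on subspaces.*

The posterior in the last statement does not depend on $O$, so it involves no data-dependent prior. The table compares the rates.

| Regime | Generic one-step bound | Full run (Theorem 2) | Recentered (Corollary 4) |
|---|---|---|---|
| Fixed model, $A_\star\neq0$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1}$ |
| $u$ bounded, $\lVert A_\star\rVert_F\asymp1$ | $d/\sqrt n$ | $d/\sqrt n$ | $d^{3/2}/n$ |
| $u\asymp r-u$, $\lVert A_\star\rVert_F^2\asymp r$ | $d/\sqrt n$ | $d^{3/4}/\sqrt n$ | $d/n$ |

## 6 Concluding remarks and discussion

In the response envelope model, Laplace errors do not accumulate along the iteration. Their order is set by the dimensions and by the position of the envelope in the chart. The same position controls the mean-field error, so one rotation reduces both.

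The results have limits. They assume the true envelope dimension and a start within a fixed distance of the truth, and computing the MLE is itself a nonconvex problem. We do not claim that $q_\infty^{VI}$ is the global maximizer of the evidence lower bound. Theorem 3 concerns the envelope subspace and not the joint posterior. Finally, the conditions of Theorem 1 are not implied by the general one-step conditions of Kim et al. (2026), although for the envelope model we verify all of them.

# Supplementary Material

Section S1 proves Theorem 1. Section S2 studies the envelope objective. Section S3 proves Theorem 2, and Section S4 proves Theorem 3 and Corollary 4.

**Notation.** Constants $c,C$ and those implied by $\lesssim$ and $O(\cdot)$ depend only on $(\Lambda,\alpha)$. Put
$$\xi=\sqrt{r/n},\qquad\tau=\sqrt{d/n},\qquad\text{so that}\qquad\varepsilon(b)=\sqrt n\,\xi^2(b+\tau).$$
Throughout, $\tau$ is below a sufficiently small constant. Since $kr/2\le d\le kr$, we have $\tau\asymp\sqrt k\,\xi$. In particular, an $m\times u$ matrix of spectral norm $O(\xi)$ has Frobenius norm $O(\tau)$.

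Matrix spaces carry the inner product $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. Operator norms and Hilbert–Schmidt (HS) norms of linear maps refer to it. For a random variable, $[f]_j$ is its $L^j$ norm, where $j\ge2$ is bounded by an absolute constant.

We use the following standard facts. Let $Q$ have density $e^{-U}$ on a convex set, with $\nabla^2U\succeq\lambda I$. Then
$$\mathrm{KL}(Q'\|Q)\le\tfrac1{2\lambda}\mathbb E_{Q'}\|\nabla\log(dQ'/dQ)\|_F^2\tag{S1}$$
(Bakry and Émery, 1985; Kolesnikov and Milman, 2016). Consequently, unit linear functionals are sub-Gaussian with variance $1/\lambda$, and $[f-\mathbb Ef]_j\lesssim\lambda^{-1/2}[\|\nabla f\|_F]_j$ (Aida and Stroock, 1994). For Gaussian $Q$, also $\mathcal W(Q',Q)^2\le2\mathrm{KL}(Q'\|Q)/\lambda$ (Talagrand, 1996). The use of (S1) to bound Laplace errors follows Kasprzak et al. (2025).

## S1 Proof of Theorem 1

**Lemma 5.** *Suppose that Assumptions 1 and 2 hold, and put $\Delta=A-\hat A_s$. Statements (i) and (ii) hold under both $P_s$ and $G_s$.*

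*(i) $[\|\Delta\|_F]_j\lesssim\tau$ and $[\|\Delta\|]_j\lesssim\xi$.*

*(ii) If $f$ is $C^1$ and $|f|\lesssim n(1+\|\Delta\|_F)^2$, then $[f-\mathbb Ef]_j\lesssim n^{-1/2}[\|\nabla f\|_F]_j+e^{-cn}$.*

*(iii) $h(P_s,G_s)+\sqrt n\,\mathcal W(P_s,G_s)\lesssim\varepsilon(b_s)$.*

*Proof.* The law $G_s$ is the special case of a quadratic $F_s$, so for (i) and (ii) it suffices to treat $P_s$.

Let $\mathcal B=\{\|\Delta\|_F\le\Lambda^{-1}\}$. The upper Hessian bound and Markov's inequality give
$$\int_{\mathcal B}e^{-n\{F_s-F_s(\hat A_s)\}}\ge\tfrac12\big(2\pi/(n\Lambda)\big)^{d/2}.$$
With the growth condition, this yields $\mathbb E\exp\{n\|\Delta\|_F^2/(2\Lambda)\}\le2\Lambda^d$. Hence $[\|\Delta\|_F]_j\lesssim\tau$, and $\mathcal B^c$ contributes $O(e^{-cn})$ to every moment used here.

The restriction of $P_s$ to $\mathcal B$ satisfies (S1) with $\lambda=n/\Lambda$. Together with the tail bound, this gives (ii).

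The spectral norm is at most twice a maximum of $9^r$ unit linear functionals, obtained from $1/4$-nets of two spheres. Sub-Gaussianity on $\mathcal B$ and the tail bound therefore give $[\|\Delta-\mathbb E\Delta\|]_j\lesssim\xi$. Integration by parts gives $\mathbb E\nabla F_s=0$, so $\mathcal H_s\mathbb E\Delta=-\mathbb E\mathcal R_s$ and
$$\|\mathbb E\Delta\|_F\lesssim\mathbb E\big(\|\Delta\|\|\Delta\|_F\big)\lesssim\tau(\xi+\|\mathbb E\Delta\|_F).$$
Thus $\|\mathbb E\Delta\|_F\lesssim\tau\xi$, which completes (i).

For (iii), apply (S1) with $Q=G_s$:
$$\mathrm{KL}(P_s\|G_s)\lesssim n\,\mathbb E_{P_s}\|\mathcal R_s\|_F^2\lesssim n\xi^4(b_s+\tau)^2=\varepsilon(b_s)^2 .$$
Now use $h^2\le\mathrm{KL}$ and Talagrand's inequality. ∎

*Proof of Theorem 1.* Let $s_t'$ be the CALVI states and put $x_t=\sqrt n\,\varrho(s_t,s_t')$. Then $x_0=0$. Assumption 3(a),(b) and Lemma 5(iii) give $x_{t+1}\le\rho x_t+C\varepsilon(b_{s_t})$. Since the variational distributions are products,
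$$d_{TV}(q_t^L,q_t^{VI})\le h(P_{s_{t-1}},G_{s_{t-1}})+h(G_{s_{t-1}},G_{s'_{t-1}})+\Lambda(x_{t-1}+x_t)\lesssim\varepsilon(b_{s_{t-1}})+x_{t-1}+x_t .$$
Solving the recursion proves the claim. ∎

## S2 Properties of the envelope objective

From now on Assumptions 4 and 5 hold, and $\Omega,\Omega_0,\eta$ denote the true values. Let $\Sigma$ be the true error covariance, and put
$$\Gamma_\star=\Gamma(A_\star),\qquad T_\star=\Gamma_\star\eta S_X^{1/2},\qquad S_\star=\Sigma+T_\star T_\star^\top .$$

Let $\mathbb U_c$ be the centered error matrix. A standard Gaussian $N\times r$ matrix has all its singular values in $\sqrt N\pm(\sqrt r+x)$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Taking $N=p$ and $N=n-1$, with $x=C\sqrt r$, shows that
$$\|\mathbb X_c^\top\mathbb U_c/n\|+\|\mathbb U_c^\top\mathbb U_c/n-\Sigma\|\le C\xi$$
with probability at least $1-\alpha^r$. On this event,
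$$\|R-\Sigma\|+\|S-S_\star\|+\|T-T_\star\|\lesssim\xi.\tag{S2}$$
All later arguments are deterministic on this event. The event is invariant under rotations of the responses.

### S2.1 The log-determinant

**Lemma 6.** *For $2\le j\le6$ and all $A$,*
$$|\nabla^jg(A)[X_1,\dots,X_j]|\lesssim\|X_1\|_F\|X_2\|_F\prod_{i>2}\|X_i\|.$$
*For $j=3,5$, also $|\nabla^jg(A)[Y,X,\dots,X]|\lesssim\|A\|_F\|Y\|_F\|X\|^{j-1}$.*

*Proof.* Put $\mathsf N(X)=LXK^\top-KX^\top L^\top$. Then $(C_A,D_A)=I+\mathsf N(A)$ and $g(A)=\frac12\log\det(I+\mathsf N(A))$. Since $\mathsf N(A)$ is skew-symmetric, $\|(I+\mathsf N(A))^{-1}\|\le1$. Equivalently,
$$C_AC_A^\top+D_AD_A^\top\succeq I.\tag{S3}$$
The $j$th derivative of $g$ is a bounded linear combination of traces of products of the matrices $(I+\mathsf N(A))^{-1}\mathsf N(X_i)$. Hölder's inequality gives the first bound. Since $g$ is even, its odd derivatives vanish at $0$. Integrating $\nabla^{j+1}g(tA)[A,Y,X,\dots,X]$ over $0\le t\le1$ gives the second bound. ∎

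We also record a change of coordinates. If $\Delta=J_0^{1/2}XJ^{1/2}$, with $J$ and $J_0$ evaluated at $A$, then direct multiplication gives
$$C_{A+\Delta}=\{\Gamma(A)(I+A^\top X)+\Gamma_0(A)X\}J^{1/2}.\tag{S4}$$

### S2.2 Global growth

Let $F_a^\star$ be the population version of (4) at the state $(a,0,0,0)$. That is, in (3) and (4) replace $(R,S,T)$ by $(\Sigma,S_\star,T_\star)$, $\kappa/n$ by $2$ and $n_i/n$ by $1$, and drop the prior. Put $F_\star=F^\star_{A_\star}$.

A *profile criterion* is a function
$$\Phi(A)=\tfrac{w_1}2\log\det(C_A^\top R'C_A)+\tfrac{w_0}2\log\det(D_A^\top S'D_A)-(w_1+w_0)g(A)\tag{S5}$$
with $|w_i-1|$, $\|R'-\Sigma\|$ and $\|S'-S_\star\|$ all $O(\xi)$. It equals $\frac{w_1}2\log\det(\Gamma^\top R'\Gamma)+\frac{w_0}2\log\det(\Gamma_0^\top S'\Gamma_0)$, so it depends only on the subspace. Let $\Phi_\star$ be the case $w_i=1$, $R'=\Sigma$, $S'=S_\star$.

Finally, put
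$$Z=\Gamma_0(A)^\top\Gamma_\star=J_0(A)^{-1/2}(A_\star-A)J(A_\star)^{-1/2},\qquad z=\|Z\|_F .$$
Thus $z^2$ is the sum of the squared sines of the principal angles to the true envelope. The formula for $Z$ gives $\|A-A_\star\|_F\lesssim(1+\|A-A_\star\|_F)z$, and hence
$$z\gtrsim\min(1,\|A-A_\star\|_F).\tag{S6}$$

**Lemma 7.** *For all $A$ and every profile criterion $\Phi$,*
$$F_\star(A)-F_\star(A_\star)\gtrsim\|A-A_\star\|_F^2,\qquad\Phi(A)-\Phi(A_\star)\ge cz^2-C\tau z .$$

*Proof.* **Step 1: a Gaussian divergence.** Define
$$2\mathcal K=\operatorname{tr}(\Sigma'^{-1}\Sigma)-\log\det(\Sigma'^{-1}\Sigma)-r+\|\Sigma'^{-1/2}(T'-T_\star)\|_F^2 .$$
Suppose that $0\prec\Sigma'\preceq CI$, that $\Sigma'\Gamma_0(A)=\Gamma_0(A)\Omega_0'$, and that $\Gamma_0(A)^\top T'=0$. We claim that
$$\mathcal K\gtrsim z^2+\|\Omega_0'^{-1/2}Z\|_F^2.\tag{S7}$$

Let $(\lambda_i,x_i)$ and $(\lambda_j',x_j')$ be the eigenpairs of $\Sigma$ and $\Sigma'$. The first three terms of $2\mathcal K$ equal $\sum_{ij}(x_i^\top x_j')^2\phi(\lambda_i/\lambda_j')$, where $\phi(y)=y-1-\log y\ge(\sqrt y-1)^2$. As $\lambda_i\asymp1$ and $\lambda_j'\lesssim1$,
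$$\mathcal K\gtrsim\|\Sigma'-\Sigma\|_F^2+\|T'-T_\star\|_F^2+\|\Sigma'^{-1/2}-\Sigma^{-1/2}\|_F^2 .$$
Multiply all three differences on the left by $\Gamma_0(A)^\top$, and the first and third on the right by $\Gamma_\star$. This gives
$$\mathcal K\gtrsim\|\Omega_0'Z-Z\Omega\|_F^2+\|Z\eta S_X^{1/2}\|_F^2+\|\Omega_0'^{-1/2}Z-Z\Omega^{-1/2}\|_F^2 .$$
Diagonalize $\Omega_0'$ and apply Assumption 5 to each row of $Z$. The first two terms then sum to at least $z^2/\Lambda$. The third term now gives (S7).

**Step 2: the function $F_\star$.** Let $W_1,W_0$ take their population values at $A_\star$. Choose
$$\Sigma'^{-1}=C_AW_1C_A^\top+D_AW_0D_A^\top,\qquad T'=C_AJ(A)^{-1}C_{A_\star}^\top T_\star .$$
By (S3), $\Sigma'\preceq CI$. Also $\log\det\Sigma'^{-1}=4g(A)+\text{const}$, and
$$C_A^\top(T'-T_\star)=(A_\star-A)^\top L^\top T_\star,\qquad D_A^\top(T'-T_\star)=-D_A^\top T_\star .$$
So $\mathcal K-F_\star(A)$ is constant in $A$. Since $\mathcal K=0$ at $A_\star$, we have $\mathcal K=F_\star(A)-F_\star(A_\star)$. Here $\Omega_0'^{-1}=J_0(A)^{1/2}W_0J_0(A)^{1/2}\succeq cJ_0(A)$. The last term of (S7) is therefore at least $c\|A-A_\star\|_F^2$.

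**Step 3: profile criteria.** Let $\mathsf P=\Gamma(A)\Gamma(A)^\top$, and choose
$$\Sigma'=\mathsf P\Sigma\mathsf P+(I-\mathsf P)S_\star(I-\mathsf P),\qquad T'=\mathsf PT_\star .$$
The first and last terms of $2\mathcal K$ add up to $r$. Hence $\Phi_\star(A)-\Phi_\star(A_\star)=\mathcal K\gtrsim z^2$.

Next, $\det(\Gamma^\top R'\Gamma)=\det(\mathsf PR'\mathsf P+I-\mathsf P)$. The latter matrix is $\succeq cI$ on the whole convex set $0\preceq\mathsf P\preceq I$. The same holds for the second determinant, with $\mathsf P$ and $I-\mathsf P$ exchanged. So $\Phi-\Phi_\star$ extends to this set, with gradient of spectral norm $O(\xi)$.

The matrix $\mathsf P-\Gamma_\star\Gamma_\star^\top$ has rank at most $2k$ and Frobenius norm $\sqrt2z$, so its nuclear norm is at most $2\sqrt kz$. Hence $\Phi-\Phi_\star$ changes by $O(\tau z)$ between $A_\star$ and $A$. ∎

### S2.3 Curvature

Put $\mathcal H_\star=\nabla^2F_\star(A_\star)$ and $\mathcal I=\nabla^2\Phi_\star(A_\star)$. For a point $a$, let $\bar W_1=(C_a^\top RC_a)^{-1}$ and $\bar W_0=(D_a^\top SD_a)^{-1}$. With $\operatorname{sym}X=(X+X^\top)/2$, define
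$$\mathcal MX=\Big(\sqrt2\operatorname{sym}(\bar W_1^{1/2}C_a^\top RLX\bar W_1^{1/2}),\ \sqrt2\operatorname{sym}(\bar W_0^{1/2}XK^\top SD_a\bar W_0^{1/2}),\ T^\top LX\bar W_1^{1/2}\Big).$$
Let $\mathcal M_\star$ be its population version at $a=A_\star$.

**Lemma 8.** *(i) $\mathcal H_\star-\mathcal I=\mathcal M_\star^\top\mathcal M_\star$ and $cI\preceq\mathcal I\preceq\mathcal H_\star\preceq CI$.*

*(ii) If $\|A-A_\star\|_F\lesssim\tau$ and $\|\nabla\Phi_\star(A)\|\lesssim\xi$, then $\|A-A_\star\|\lesssim\xi$.*

*(iii) The MLE lies in the chart, with $\|A_{ML}-A_\star\|_F\lesssim\tau$ and $\|A_{ML}-A_\star\|\lesssim\xi$.*

*Proof.* The second derivative of $\frac12\log\det(C_A^\top RC_A)$ at $a$ in direction $X$ is
$$\operatorname{tr}(\bar W_1X^\top L^\top RLX)-2\|\operatorname{sym}(\bar W_1^{1/2}C_a^\top RLX\bar W_1^{1/2})\|_F^2.\tag{S8}$$
The other determinant is analogous. Comparison with (4) gives the identity in (i). The upper bound on $\mathcal H_\star$ follows from (4) and Lemma 6.

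At the subspace spanned by $\Gamma_\star+\Gamma_0(A_\star)Y$, the value of $\Phi_\star$ is
$$\tfrac12\log\det(\Omega+Y^\top\Omega_0Y)+\tfrac12\log\det\{\Omega_0+Y(\Omega+\eta S_X\eta^\top)Y^\top\}-2g(Y).$$
By (S4), $Y=X(I+A_\star^\top X)^{-1}$. So $\nabla\Phi_\star(A_\star)=0$, and in the coordinate $X$ the operator $\mathcal I$ becomes
$$\mathcal I_0X=\Omega_0X\Omega^{-1}+\Omega_0^{-1}X(\Omega+\eta S_X\eta^\top)-2X .$$
This is the information operator of Cook et al. (2010). In an eigenbasis of $\Omega_0$, it multiplies a row with eigenvalue $\lambda$ by
$$\Theta(\lambda)=\lambda^{-1}\{\Omega^{-1}(\Omega-\lambda I)^2+\eta S_X\eta^\top\}.$$
By Assumption 5, $\Theta(\lambda)\succeq cI$ on $[\Lambda^{-1},\Lambda]$. This completes (i).

Let $\mathbf 1\{\Omega_0>\lambda\}$ denote the spectral projection. Then
$$\mathcal I_0^{-1}Y=Y\Theta(\Lambda^{-1})^{-1}+\int_{1/\Lambda}^\Lambda\mathbf 1\{\Omega_0>\lambda\}\,Y\,\frac{d\,\Theta(\lambda)^{-1}}{d\lambda}\,d\lambda .$$
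Hence $\|\mathcal I^{-1}Y\|\lesssim\|Y\|$ in spectral norm. Near $A_\star$, the gradient $\nabla\Phi_\star$ is a sum of products of affine matrix functions and bounded inverses of such products. Therefore
$$\|\nabla\Phi_\star(A)-\mathcal I(A-A_\star)\|\lesssim\|A-A_\star\|^2 .$$
This gives $\|A-A_\star\|\lesssim\xi+\tau\|A-A_\star\|$, and (ii) follows.

The MLE minimizes, over all subspaces, the profile criterion with $w_i=1$ and with $R',S'$ the residual and marginal sample covariances (Cook et al., 2010). The second bound of Lemma 7 extends to all subspaces by continuity, so $z\lesssim\tau$ at the MLE. Subspaces outside the chart are limits of points with $\|A\|\to\infty$, so (S6) excludes them and gives the Frobenius bound. The first-order condition gives $\|\nabla\Phi_\star(A_{ML})\|\lesssim\xi$, so (ii) applies. ∎

## S3 Proof of Theorem 2

We verify Assumptions 1–3 and then prove the lower bound. Write $s=(a,e)$ with $e=(\Xi_1,\Xi_0,V)$, and put
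$$|a|_\star=\langle a,\mathcal H_\star a\rangle^{1/2}\asymp\|a\|_F,\qquad|e|=\|\Xi_1\|_F+\|\Xi_0\|_F+\sqrt n\|V\|_F .$$
Choose $C_V$ so that $W_1,W_0\succeq C_V^{-1}I$ whenever $\|a-A_\star\|\le1$ and $0\preceq\Xi_i\preceq I$. Define the compact convex set
$$\mathcal D=\{s:\ |a-A_\star|_\star\le\delta,\ \ 0\preceq\Xi_i\preceq\xi I,\ \ 0\preceq V\preceq(C_V/n)I\}.$$
We first choose the constant $\delta$ small, and then take $\tau$ small relative to $\delta$. Implied constants do not depend on $\delta$.

### S3.1 Localization

**Lemma 9.** *On $\mathcal D$, Assumptions 1 and 2 hold with $b_s=\|\hat A_s\|_F$ and with a constant depending only on $(\Lambda,\alpha)$. Moreover, $\|\hat A_s-A_\star\|_F\lesssim\|a-A_\star\|_F+\tau$.*

*Proof.* From (4),
$$\begin{aligned}\nabla F_s(A)={}&-\tfrac\kappa n\nabla g(A)-\tfrac1n\nabla\log\pi(A)-W_0D_A^\top(S+V)K\\&+L^\top\{(R+V)C_A+TT^\top L(A-a)\}W_1.\end{aligned}\tag{S9}$$
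By (3) and (S2), the gradient of $F_s-F_\star$ at $A_\star$ is the sum of a matrix of Frobenius norm $O(\|a-A_\star\|_F)$ and a matrix of spectral norm $O(\xi)$. By (S2) and Lemma 6, the Hessian of $F_s-F_\star$ has operator norm $O(\delta+\xi)$ everywhere. Lemma 7 therefore gives, for all $A$,
$$F_s(A)-F_s(A_\star)\ge c\|A-A_\star\|_F^2-C(\|a-A_\star\|_F+\tau)\|A-A_\star\|_F.\tag{S10}$$
So global minimizers exist, and each satisfies the stated bound.

By Lemmas 6 and 8(i), $cI\preceq\nabla^2F_s\preceq CI$ on a Frobenius ball about $A_\star$ whose radius is a constant independent of $\delta$. For small $\delta$, the minimizers lie in the concentric ball of half that radius, so the minimizer is unique. Quadratic growth about $\hat A_s$ follows from strong convexity inside the larger ball, and from (S10) outside it.

Finally, $F_s+(\kappa/n)g$ is quadratic, so
$$\mathcal R_s(\Delta)=-\frac\kappa n\int_0^1(1-t)\nabla^3g(\hat A_s+t\Delta)[\Delta,\Delta,\cdot]\,dt.\tag{S11}$$
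The two bounds of Lemma 6 give Assumption 2. ∎

### S3.2 Contraction

Let $\chi$ range over the quadratic forms $\langle Y,X^\top NX\rangle$ and $\langle Y,XNX^\top\rangle$ in $X$, with $\|Y\|_F\le1$ and $\|N\|\le1$. They satisfy $\|\nabla\chi(X)\|_F\le2\|X\|$. Put
$$\mathsf v(Q,Q')=\sup_\chi|\mathbb E_Q\chi(A-\mathbb E_QA)-\mathbb E_{Q'}\chi(A-\mathbb E_{Q'}A)| .$$

**Lemma 10.** *For a suitable constant $\lambda\ge1$, Assumption 3 holds with $\varrho(s,s')=|a-a'|_\star+\lambda|e-e'|$. In addition, $\Psi^{VI}$ is a $\rho$-contraction and $h(P_s,P_{s'})\lesssim\sqrt n\,\varrho(s,s')$. Both sweeps satisfy*
$$|a^+-A_\star|_\star\le\rho|a-A_\star|_\star+C\tau,\qquad\|\Xi_i^+\|\lesssim\xi^2.\tag{S12}$$

*Proof.* **Step 1: the conjugate updates.** Lemmas 5 and 9 give $\|a^+-A_\star\|_F\lesssim\|a-A_\star\|_F+\tau$ and $\mathbb E_Q\|\bar A\|^2\lesssim\xi^2$. By (5) and (S3),
$$0\preceq\Xi_i^+\preceq C\xi^2I\preceq\xi I,\qquad(c/n)I\preceq V^+\preceq(C_V/n)I .$$
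Now take two sweeps, from $s$ with factor $Q$ and from $s'$ with factor $Q'$. Subtracting the formulas (5) term by term gives
$$|e^+-e'^+|\lesssim\mathsf v(Q,Q')+\xi\big(\|a^+-a'^+\|_F+\|a-a'\|_F+|e-e'|\big).\tag{S13}$$
For the $\Xi_i^+$ we used $\|V\|+p/n\lesssim\xi$ and $\|V-V'\|_F\le\xi|e-e'|$. For $V^+$ we used that $nV^+$ is Lipschitz in $a^+$, in the $\Xi_i^+$, and in the second moments measured by $\mathsf v$.

**Step 2: dependence of $Q$ on the state.** Move $s$ along a segment in $\mathcal D$. Denote derivatives along it by dots, normalized so that $\|\dot a\|_F+|\dot e|=1$.

Write $Q\propto e^{-n\tilde F}$, where $\tilde F=F_s$ for CAVI and $\tilde F=\frac12\langle\Delta,\mathcal H_s\Delta\rangle$ for CALVI. Let $f$ be the derivative of $\tilde F$ along the segment, shifted to vanish at $\hat A_s$. In both cases $f$ is a quadratic polynomial, and
$$\|\nabla f-\nabla\dot F_s(\hat A_s)\|_F\lesssim\|\Delta\|_F,\qquad\|\nabla\dot F_s(\hat A_s)\|_F\lesssim1 .$$
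For CAVI this follows from (S9). For CALVI we also use two facts: the derivative of $\hat A_s$ is $-\mathcal H_s^{-1}\nabla\dot F_s(\hat A_s)$, and $\dot{\mathcal H}_s$ is bounded by Lemma 6.

Lemma 5(ii) gives $\operatorname{Var}f\lesssim1/n$. The speed of $Q$ in the metric $h$ is $\frac n2\sqrt{\operatorname{Var}f}\lesssim\sqrt n$, which proves both Hellinger bounds.

The derivative of $\mathbb E_Q\phi$ along the segment is $-n\operatorname{Cov}(\phi,f)$. Since $\mathbb E\nabla\chi(\bar A)=0$, the derivative of $\mathbb E_Q\chi(\bar A)$ is $-n\operatorname{Cov}(\chi(\bar A),f)$. By Lemma 5 this is $O(\xi)$.

Integration by parts gives $n\operatorname{Cov}(\nabla\tilde F,f)=\mathbb E\nabla f$. Hence
$$\dot a^+=-n\operatorname{Cov}(A,f)=-\mathcal H_s^{-1}\{\mathbb E\nabla f-n\operatorname{Cov}(\mathcal R_s,f)\},$$
where the last term is absent for CALVI. For $\|Y\|_F=1$, Lemma 6 gives $\|\nabla\langle Y,\mathcal R_s\rangle\|_F\lesssim\|\Delta\|$. So that term is $O(\xi)$ by Lemma 5. In Frobenius norm we obtain
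$$\dot a^+=-\mathcal H_s^{-1}\nabla\dot F_s(\hat A_s)+O(\tau),$$
and (S13) then gives $|\dot e^+|\lesssim\xi$.

**Step 3: the population Jacobian.** Comparing (S9) with the gradient of (S5) shows that $\nabla F_a^\star(a)=\nabla\Phi_\star(a)$ for all $a$. Differentiate this identity at $a=A_\star$. The mixed derivative of $F_a^\star(A)$ in $a$ and $A$ at $(A_\star,A_\star)$ is then $\mathcal I-\mathcal H_\star$.

By (3) and (S9), $\nabla\dot F_s(\hat A_s)$ is a sum of boundedly many matrix products, each with one dotted factor. The other factors are bounded, and lie within $O(\delta+\tau)$ of their population values in spectral norm. Also $\mathcal H_s=\mathcal H_\star+O(\delta+\tau)$. Thus
$$\dot a^+=(I-\mathcal H_\star^{-1}\mathcal I)\dot a+O\big((\delta+\tau)\|\dot a\|_F+|\dot e|\big).$$
The leading operator has the missing-information form familiar from the EM algorithm (Dempster et al., 1977). It is self-adjoint for $|\cdot|_\star$. By Lemma 8(i), its spectrum lies in $[0,\rho_\star]$ for a constant $\rho_\star<1$. Therefore, for a constant $C_1\ge1$,
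$$|\dot a^+|_\star\le\{\rho_\star+C(\delta+\tau)\}|\dot a|_\star+C_1|\dot e|,\qquad|\dot e^+|\le C\xi(|\dot a|_\star+|\dot e|).$$
Take $\lambda=4C_1$ and $\rho=(1+\rho_\star)/2$. For small $\delta$ and $\tau$, both sweeps are $\rho$-Lipschitz for $\varrho$.

Compare the sweep from $(a,e)$ with the sweep from $(A_\star,e)$. By Step 1, the latter has $|a^+-A_\star|_\star\lesssim\tau$. This proves (S12). With Step 1, it shows that both sweeps preserve $\mathcal D$.

**Step 4: the remaining conditions.** Under an optimal coupling, the means of $P_s$ and $G_s$ differ by at most $\mathcal W(P_s,G_s)$, and $\mathsf v(P_s,G_s)\lesssim\xi\,\mathcal W(P_s,G_s)$. With (S13), this completes Assumption 3(b).

For (c), the Gaussian and Wishart formulas bound the sum of the KL divergences between the conjugate factors by a constant times
$$n\|a^+-a'^+\|_F^2+p\|W_1-W_1'\|_F^2+n\sum_i\|W_i^+-W_i'^+\|_F^2+n^2\|V^+-V'^+\|_F^2 .$$
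This is at most $Cn\{\varrho(s,s')+\varrho(s^+,s'^+)\}^2$. ∎

*Proof of Theorem 2(a),(b).* Choose $c_0$ so that $(a_0,0,0,0)\in\mathcal D$. By Lemma 10, each sweep has a unique fixed point in $\mathcal D$, and the states converge to it at rate $\rho$. The diameter of $\mathcal D$ is $O(\sqrt n)$. Part (a) follows from Lemma 9, the Hellinger bounds and Assumption 3(c).

By (S12) and Lemma 9, $b_{s_j}\le\|A_\star\|_F+C(\rho^j\delta_0+\tau)$. Theorem 1 gives the bound $C(\varepsilon_n+t\rho^{t-1}r\delta_0/\sqrt n)$. Enlarging $\rho$ gives the first claim of (b), and the case $t=\infty$ follows from (a). For the MLE, Lemma 8(iii) gives $\delta_0\lesssim\tau$. ∎

### S3.3 The lower bound

For any laws $Q,Q'$, the Cauchy–Schwarz inequality gives
$$|\mathbb E_Q\phi-\mathbb E_{Q'}\phi|^2\le2d_{TV}(Q,Q')\int\phi^2\,d|Q-Q'|.\tag{S14}$$

**Lemma 11.** *If $d_{TV}(Q,Q')\le1/2$ and $[\phi-\mathbb E\phi]_4\lesssim1$ under both laws, then*
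$$|\mathbb E_Q\phi-\mathbb E_{Q'}\phi|^2\lesssim d_{TV}(Q,Q')\,h(Q,Q').$$

*Proof.* Chebyshev's inequality at the midpoint of the two means shows that they differ by $O(1)$. After subtracting a constant, $\phi$ therefore has bounded fourth moments under both laws. A second use of Cauchy–Schwarz gives $\int\phi^2d|Q-Q'|\lesssim h(Q,Q')$. Now apply (S14). ∎

**Lemma 12.** *Let $s\in\mathcal D$, and suppose that $\|\hat A_s\|\le8/5$ or $k\le cr$. Then $d_{TV}(P_s,G_s)\gtrsim\min\{1,\varepsilon(b_s)\}$.*

*Proof.* Drop the index $s$, and put $\gamma=d_{TV}(P,G)$ and $\varepsilon=\varepsilon(b)$. We may assume that $\gamma$ is below a small constant. For $\|Y\|_F\lesssim1$, define
$$\phi_1=\sqrt n\langle Y,\mathcal H\Delta\rangle,\qquad \phi_1'=-\sqrt n\langle Y,\mathcal R\rangle,$$
$$\phi_2=\frac{n\langle\Delta,\mathcal H\Delta\rangle-d}{\sqrt d},\qquad\phi_2'=-\frac{n\langle\Delta,\mathcal R\rangle}{\sqrt d}.$$
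Integration by parts gives $\mathbb E_P\phi_i=\mathbb E_P\phi_i'$, while $\mathbb E_G\phi_i=0$. By Lemma 5, under both laws $[\phi_i-\mathbb E\phi_i]_4\lesssim1$ and $[\phi_i']_2\lesssim\varepsilon$. Hence (S14) gives $|\mathbb E_P\phi_i'-\mathbb E_G\phi_i'|\lesssim\sqrt\gamma\,\varepsilon$.

It now suffices to show that $|\mathbb E_G\phi_i'|\gtrsim\varepsilon$ for one $i$. Indeed, then $|\mathbb E_P\phi_i-\mathbb E_G\phi_i|\gtrsim\varepsilon$, and Lemmas 11 and 5(iii) give $\varepsilon^2\lesssim\gamma\varepsilon$.

**Case $b\ge\tau$.** Write $A$ for $\hat A$, and put $\Delta=J_0^{1/2}XJ^{1/2}$. By (S4), for small $X$,
$$g(A+\Delta)-g(A)=\log\det(I+A^\top X)+g\big(X(I+A^\top X)^{-1}\big).$$
The cubic term of the right side is $\frac13\operatorname{tr}(A^\top X)^3-\operatorname{tr}(X^\top XA^\top X)$. Differentiate it in the direction $X=A$, which corresponds to $\Delta=AJ$:
$$\tfrac12\nabla^3g(A)[\Delta,\Delta,AJ]=\operatorname{tr}\{(A^\top X)^2(A^\top A-I)\}-\|A^\top X\|_F^2-\|XA^\top\|_F^2.\tag{S15}$$
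The trace also equals $\operatorname{tr}\{(XA^\top)^2(AA^\top-I)\}$. Its absolute value is therefore at most $\theta$ times either squared norm, where $\theta=\max(1,\|A\|^2-1)$.

Under $G$, the covariance of $X$ is comparable to $I/n$. So the two squared norms have means $y_1\asymp ub^2/n$ and $y_0\asymp mb^2/n$. Either $\theta\le1.56$, or $\theta\lesssim1$ and $k/r$ is small. In both cases the mean of (S15) is at most
$$\theta\min(y_1,y_0)-y_1-y_0\le-c\,b^2\xi^2 .$$

Take $Y=AJ/b$, and expand $\langle Y,\mathcal R\rangle$ in $\Delta$ using (S11). The term of degree three has mean zero under $G$. By Lemma 6, the remainder after it is $O((b+\|\Delta\|_F)\|\Delta\|^4)$, with mean $O(b\xi^4)$. Hence $|\mathbb E_G\phi_1'|\gtrsim\sqrt n\,b\xi^2\gtrsim\varepsilon$.

**Case $b<\tau$.** We have $\frac16\nabla^4g(0)[\Delta,\Delta,\Delta,\Delta]=-\operatorname{tr}(\Delta^\top\Delta)^2$. By (S11) and Lemma 6,
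$$-\tfrac n\kappa\langle\Delta,\mathcal R\rangle=\tfrac12\nabla^3g(\hat A)[\Delta,\Delta,\Delta]-\operatorname{tr}(\Delta^\top\Delta)^2+O\big((b+\|\Delta\|)\|\Delta\|^2\|\Delta\|_F^2\big).$$
Under $G$, the first term has mean zero and the error has mean $O(\tau^3\xi^2)$. Also
$$\mathbb E_G\operatorname{tr}(\Delta^\top\Delta)^2\ge(\mathbb E_G\|\Delta\|_F^2)^2/k\gtrsim\tau^2\xi^2 .$$
Hence $|\mathbb E_G\phi_2'|\gtrsim\sqrt n\,\tau\xi^2\gtrsim\varepsilon$. ∎

*Proof of Theorem 2(c).* The two limits have different states, so we must show that this difference cannot cancel the one-step error. Let $s=(a,e)$ and $s'=(a',e')$ be the fixed points of $\Psi^{VI}$ and $\Psi^L$. Put $\gamma=d_{TV}(P_s,G_{s'})$ and $\bar\varepsilon=\min(1,\varepsilon_n)$. It suffices to show that $\gamma\gtrsim\bar\varepsilon$, and we may assume that $\gamma\le1/2$.

By (S12) and Lemma 9, $\|\hat A_s-A_\star\|_F\lesssim\tau$. Thus $\varepsilon(b_s)\asymp\varepsilon_n$, and Lemma 12 gives $d_{TV}(P_s,G_s)\gtrsim\bar\varepsilon$. Assumption 3 and Lemma 5(iii) give $\sqrt n\,\varrho(s,s')\lesssim\varepsilon_n$, and hence $h(P_s,G_{s'})\lesssim\bar\varepsilon$.

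Apply Lemma 11 to $P_s$ and $G_{s'}$, with the functions $\sqrt n\langle Y,A-a\rangle$ for $\|Y\|_F=1$, and $\sqrt n\,\chi(A-a)$. Their centered fourth moments are bounded by Lemma 5(ii). Since $|\chi(a'-a)|\lesssim\|a'-a\|_F$, we obtain
$$\|a-a'\|_F+\mathsf v(P_s,G_{s'})\lesssim\sqrt{\gamma\bar\varepsilon/n}.$$
At fixed points, (S13) gives the same bound for $|e-e'|$. So $h(G_s,G_{s'})\lesssim\sqrt{\gamma\bar\varepsilon}$, and
$$\bar\varepsilon\lesssim d_{TV}(P_s,G_s)\le\gamma+C\sqrt{\gamma\bar\varepsilon}.$$
This forces $\gamma\gtrsim\bar\varepsilon$. ∎

## S4 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Both inequalities are trivial if $\varepsilon_n>1$. So assume that $\varepsilon_n\le1$. Then $r^{3/2}\lesssim n$, and $(r\log r)/n$ is small.

Integrating $\zeta,v,\tilde\Omega,\tilde\Omega_0$ out of (2) gives $\Pi\propto\pi'e^{-n\Phi}$. Here $\Phi$ is the profile criterion with $R'=R$, $S'=S$ and $w_i=(n+\nu_i-1)/n$, and $\pi'$ is the prior density. The Grassmann metric in the chart is $\|J_0^{-1/2}\,dA\,J^{-1/2}\|_F^2$, with volume element $d\mathrm{vol}=e^{-rg}dA$. Thus either $\pi'=\pi$ or $\pi'\propto e^{-rg}$. Put $\bar\Phi=\Phi-n^{-1}\log\pi'$.

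Partition $R$ and $S$ according to $(K,L)$, and let $R_{11\cdot2}$ and $S_{22\cdot1}$ be the Schur complements. Completing squares gives, up to additive constants,
$$\begin{aligned}\tfrac12\log\det(C_A^\top RC_A)&=g\big(R_{22}^{-1/2}L^\top RC_AR_{11\cdot2}^{-1/2}\big),\\ \tfrac12\log\det(D_A^\top SD_A)&=g\big(S_{22\cdot1}^{-1/2}D_A^\top SKS_{11}^{-1/2}\big).\end{aligned}\tag{S16}$$
By Lemma 6, the second and third derivatives of $\bar\Phi$ are bounded. By (S2) and Lemma 8(i), $\nabla^2\bar\Phi\succeq cI$ on a Frobenius ball $\mathcal B$ of constant radius about $A_\star$.

**Step 1: the posterior tail.** Drop the normalizing constant of $\pi'$, and let $\varpi=\pi'e^{rg}$ be its density with respect to volume. For the uniform prior, $\varpi=1$. For the Gaussian prior, with $\sigma_i$ the singular values of $A$,
$$\log\varpi\le Ck+\sum_{i\le k}\big\{\tfrac r2\log(1+\sigma_i^2)-c\sigma_i^2\big\}.$$
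Each summand is at most $Cr\log r$, and at most $Cr$ if $\sigma_i\le2\Lambda$. If $\sigma_i>2\Lambda$, the corresponding left singular vector $x_i$ satisfies $\|Z^\top x_i\|\gtrsim1$. So there are $O(z^2)$ such indices. For both priors, therefore,
$$\log\varpi\le Cd+Cz^2r\log r .$$

By Lemma 7 and (S6), the integral of $\pi'e^{-n\{\Phi-\Phi(A_\star)\}}$ over $\mathcal B^c$ is at most
$$e^{Cd-cn}\int e^{-cnz^2}d\mathrm{vol}\le e^{Cd-cn}(C/n)^{d/2}.$$
For the last inequality, $z$ is at least $2/\pi$ times the geodesic distance to the true envelope. The Grassmannian has nonnegative curvature, so by Bishop's comparison theorem its volume in normal coordinates is at most Lebesgue measure.

On the ball $\|A-A_\star\|_F\le\tau$, we have $\pi'\ge e^{-Cd}$. There also $\Phi-\Phi(A_\star)\lesssim\tau^2$, because $\|\nabla\Phi(A_\star)\|_F\lesssim\tau$. This ball has Lebesgue measure at least $(c/n)^{d/2}$. Dividing the two estimates gives $\Pi(\mathcal B^c)\le e^{-cn}$.

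**Step 2: a Gaussian approximation of $\Pi$.** Let $s=(a,e)$ be the CALVI fixed point, so that $a=\hat A_s$ and $\|a-A_\star\|_F\lesssim\tau$. By (S9) and (S2), $\|\nabla\Phi_\star(a)\|\lesssim\xi$. Lemma 8(ii) then gives $\|a-A_\star\|\lesssim\xi$.

With $J$ and $J_0$ evaluated at $A_\star$,
$$\begin{aligned}L^\top\Sigma C_{A_\star}&=A_\star J^{-1/2}\Omega J^{1/2},\\ D_{A_\star}^\top S_\star K&=-J_0^{1/2}\Omega_0J_0^{-1/2}A_\star,\\ L^\top T_\star&=A_\star J^{-1/2}\eta S_X^{1/2}.\end{aligned}\tag{S17}$$
Put $b=\|A_\star\|_F+\tau$. It follows that $a$, $\nabla g(a)$, $L^\top RC_a$ and $D_a^\top SK$ all have Frobenius norm $O(b)$.

By (5), $L^\top(nV)^{-1}K=aW_1-W_0a$. Block inversion gives $\|L^\top VK\|_F\lesssim b/n$, and the same bound follows for $L^\top VC_a$ and $D_a^\top VK$. By (S12), $\|W_i-w_i\bar W_i\|\lesssim\xi^2$. Now subtract $\nabla F_s(a)=0$ from
$$\nabla\bar\Phi(a)=w_1L^\top RC_a\bar W_1-w_0\bar W_0D_a^\top SK-\tfrac{\kappa-2}n\nabla g(a)-\tfrac1n\nabla\log\pi'(a).$$
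The prior terms cancel if $\pi'=\pi$. Otherwise $A_0=0$, and both are $O(\xi^2b)$. Hence $\|\nabla\bar\Phi(a)\|_F\lesssim\xi^2b$.

Put $\tilde{\mathcal H}=\nabla^2\bar\Phi(a)$ and $\tilde G=\mathcal N(a,(n\tilde{\mathcal H})^{-1})$. By (S16) and Lemma 6,
$$\|\nabla\bar\Phi(a+\Delta)-\tilde{\mathcal H}\Delta\|_F\lesssim\xi^2b+(b+\|\Delta\|_F)\|\Delta\|^2 .$$
Apply (S1) with $Q$ and $Q'$ the restrictions of $\Pi$ and $\tilde G$ to $\mathcal B$. By Lemma 5(i), their KL divergence is $O(n\xi^4b^2)=O(\varepsilon_n^2)$. Both tails are $O(e^{-cn})$, so
$$d_{TV}(\Pi,\tilde G)\lesssim\varepsilon_n.\tag{S18}$$

**Step 3: comparison of the two Gaussians.** For Gaussians with a common mean and covariances $\Sigma_1,\Sigma_2$, the TV distance is within absolute constant factors of $\min\{1,\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_{HS}\}$ (Devroye et al., 2018, Theorem 1.1). Thus
$$d_{TV}(G_s,\tilde G)\asymp\min(1,\|\mathcal H_s-\tilde{\mathcal H}\|_{HS}).$$

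By (S8) and (S12), $\mathcal H_s-\tilde{\mathcal H}-\mathcal M^\top\mathcal M$ has operator norm $O(\xi^2)$. Since $\|a-A_\star\|\lesssim\xi$, the map $\mathcal M-\mathcal M_\star$ has operator norm $O(\xi)$. By (S17),
$$\|\mathcal M_\star X\|_F^2\lesssim\|A_\star^\top X\|_F^2+\|XA_\star^\top\|_F^2 .$$
This gives $\|\mathcal M_\star\|_{HS}\lesssim\sqrt r\|A_\star\|_F$ and $\|\mathcal M_\star^\top\mathcal M_\star\|_{HS}\lesssim\omega_n$. Consequently,
$$\|\mathcal H_s-\tilde{\mathcal H}-\mathcal M_\star^\top\mathcal M_\star\|_{HS}\lesssim\xi\sqrt r\|A_\star\|_F+\xi^2\sqrt d=\varepsilon_n .$$

It remains to show that $\|\mathcal M_\star^\top\mathcal M_\star\|_{HS}\gtrsim\omega_n$. After a well-conditioned substitution in $X$, the first component of $\mathcal M_\star$ is $X\mapsto\operatorname{sym}(\tilde A^\top X)$. By (S17), the singular values $\tilde\sigma_i$ of $\tilde A$, padded with zeros to length $u$, are comparable to those of $A_\star$.

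The adjoint of this map sends a symmetric matrix $N$ to $\tilde AN$. Its squared singular values are therefore $(\tilde\sigma_i^2+\tilde\sigma_j^2)/2$ for $1\le i\le j\le u$. The squares of these numbers sum to at least $\frac u4\sum_i\tilde\sigma_i^4\gtrsim u\|A_\star^\top A_\star\|_F^2$. The second component gives the same bound with $m$ in place of $u$. The HS norm is monotone on positive semidefinite operators, so the claim follows.

Since $q^L_{\infty,A}=G_s$, the triangle inequality and (S18) complete the proof. ∎

*Proof of Corollary 4.* The event of Section S2 is invariant under rotations of the responses. So are Assumptions 4 and 5, apart from the bound on $\|A_\star\|$.

First use coordinates in which the true envelope has coordinate $0$. By Lemma 8(iii), the tangents of the principal angles between the MLE and the true envelope have maximum $O(\xi)$ and Euclidean norm $O(\tau)$. In the coordinates given by $O$, these tangents are the singular values of the true coordinate $A_\star$. Hence $\|A_\star\|\lesssim\xi$ and $\|A_\star\|_F\lesssim\tau$ in the new chart. It follows that
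$$\delta_0\lesssim\tau,\qquad\varepsilon_n\asymp r\sqrt d/n,\qquad\omega_n\lesssim\sqrt r\,\xi\tau=r\sqrt d/n .$$
The proofs of Theorems 2 and 3 are deterministic on the event, so they apply although $O$ depends on the data.

Finally, under the uniform prior the posterior of the subspace is proportional to $e^{-n\Phi}d\mathrm{vol}$. The rotation replaces $R$ and $S$ by $O^\top RO$ and $O^\top SO$. Mapping back by $O$ therefore recovers the posterior for the original data. ∎
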